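\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The wealth equation of an insider:\\ necessary and sufficient conditions for existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
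Let $N$ be a continuous process on $[0,T]$ adapted to a filtration $\G$, for instance a Brownian motion observed by an insider. We study the wealth equation $dX=uX\,d^-N$. Portfolios $u$ are bounded and predictable, solutions are continuous and adapted, and the forward integral is a limit uniformly in probability. Let $K$ be the closed set of times near which $N$ fails to be a $\G$-semimartingale. We prove that every portfolio has at most one strictly positive solution with a given initial capital if and only if $K$ is almost surely countable. Uniqueness among all solutions, for every portfolio and initial capital, holds if and only if each stopping time is followed by a nondegenerate interval on which $N$ is a semimartingale. A solution starting from $1$ exists for every continuous portfolio if and only if $N$ is a semimartingale, and for every portfolio if and only if, in addition, its drift and bracket are absolutely continuous. Finally, the solutions of $dX=X\,d^-N$, $X_0=1$, are dense among the continuous adapted processes starting from $1$ if and only if $K=[0,T]$ almost surely. We illustrate the results with enlargements of the Brownian filtration.
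\end{abstract}

\small
\tableofcontents
\normalsize

\section{Introduction}

There are two classical ways of integrating a process that knows something about the future of a Brownian motion $B$. The first goes back to It\^o \cite{Ito}. One passes to a larger filtration $\G$ and proves that $B$ is a $\G$-semimartingale, usually of the form
\begin{equation}\label{eq:drift}
B_t=\tilde B_t+\int_0^t\alpha_s\,ds,
\end{equation}
where $\tilde B$ is a $\G$-Brownian motion and $\alpha$ is called the information drift. The second is the forward integral of Russo and Vallois \cite{RV93,RV95}, whose definition involves no filtration. Le\'on, Navarro and Nualart \cite{LNN} used it to describe the wealth of an insider. If the insider keeps a proportion $u$ of this wealth in a stock with excess return process $N$, the discounted wealth should satisfy
\begin{equation}\label{eq:wealth}
X_t=x+\int_0^tu_sX_s\,d^-N_s,\qquad t\in[0,T].
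\end{equation}
The attraction of \eqref{eq:wealth} is that it can be written down for any flow of information.

Several authors have asked how much generality is really gained. Biagini and {\O}ksendal \cite{BO} showed that the existence of an optimal portfolio forces the semimartingale property. Related conclusions were drawn from finite utility by Ankirchner and Imkeller \cite{AI} and by Larsen and \v{Z}itkovi\'c \cite{LZ}. Le\'on, Peralta and Rodr\'iguez \cite{LPR} proved a verification theorem for controlled equations under \eqref{eq:drift}, together with a converse of this type for a quadratic cost.

A more basic question comes before any optimization: does the equation determine the wealth? For the It\^o integral with respect to a semimartingale, this is the theorem of Dol\'eans-Dade \cite{DD}. For anticipating integrals and integrals defined by regularization, uniqueness is usually proved within a prescribed class of processes; see Ocone and Pardoux \cite{OP}, Russo and Vallois \cite{RV00}, Nourdin \cite{Nou} and \cite{LNN}. Coviello and Russo \cite{CR} point out the difficulties that the lack of a chain rule causes for the wealth process. In \cite{LPR}, uniqueness is made part of the definition of an admissible control, with the remark that the form of all solutions is not known. When the control is the amount invested, as in the converse theorem of \cite{LPR}, the difference of two solutions solves a linear ordinary differential equation. No such argument is available once the integrand depends on the state, as it does in \eqref{eq:wealth} and in the general controlled equation of \cite{LPR}.

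Our first goal is to determine the filtrations for which uniqueness holds. The process $N$ may be any continuous $\G$-adapted process. Portfolios are bounded and predictable, solutions are continuous and adapted, and forward integrals converge uniformly in probability. The answer involves the random closed set $K$ of times near which $N$ is not a $\G$-semimartingale.
\begin{itemize}
\item Every portfolio has at most one strictly positive solution with a given initial capital if and only if $K$ is almost surely countable (Theorem \ref{th:positive}). Otherwise, one and the same arbitrarily small portfolio has a solution that stays close to the initial capital and another that is close to any prescribed continuous adapted gain increasing only on $K$.
\item There is at most one solution, for every portfolio and initial capital, if and only if each stopping time is followed by a nondegenerate interval on which $N$ is a semimartingale (Theorem \ref{th:unique}). The same condition characterizes uniqueness for all scalar controlled equations with Lipschitz coefficients (Corollary \ref{cor:lip}).
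\item For $u\equiv1$ and $x=1$, the solutions are dense among all continuous adapted processes starting from $1$ if and only if $K=[0,T]$ almost surely (Theorem \ref{th:dense}).
\end{itemize}

Our second goal is the corresponding statement for existence (Theorem \ref{th:exist}). Equation \eqref{eq:wealth} with $x=1$ is solvable for every continuous portfolio if and only if $N$ is a semimartingale. It is solvable for every portfolio if and only if, in addition, the drift and the bracket of $N$ are absolutely continuous. For $N=B$, the last condition is \eqref{eq:drift} with $\alpha$ integrable in time. Thus an information drift must exist as soon as every bounded portfolio has a wealth process, whatever is being optimized. The closest earlier result is that of Russo and Vallois \cite{RV93}, who deduce the semimartingale property from the forward integrability of all bounded predictable processes. Here we only know that $uX$ is forward integrable for some unknown process $X$.

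The main tool is Proposition \ref{pr:track}. It produces a uniformly small position whose gain approximates a prescribed process, while keeping \emph{all} the regularized gains under control. This control is what allows us to add infinitely many such positions and retain a forward integral. Several ingredients are borrowed. Betting on the sign of a conditional increment, and bounding the quadratic variation by the gain of $-N$, appear in the proof of the Bichteler--Dellacherie theorem by Beiglb\"ock, Schachermayer and Veliyev \cite{BSV}. Semimartingales on random open sets were studied by Meyer and Stricker \cite{MS}, following Schwartz. Removing a defect by a sequence of small fast oscillations is the idea of Nash \cite{Nash}, and the oscillation in Lemma \ref{le:step} is of the area-producing kind familiar from rough path theory \cite{Lyons}. The construction in Theorem \ref{th:unique} is related to the immediate arbitrage of Delbaen and Schachermayer \cite{DS}.

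Section \ref{sec:problem} fixes the framework and defines $K$. Section \ref{sec:gains} constructs the small positions. Uniqueness is treated in Section \ref{sec:unique} and existence in Section \ref{sec:exist}. In Section \ref{sec:examples} we compute $K$ in two examples from insider trading.

\section{Statement of the problem using the singular set}\label{sec:problem}

Let $(\Omega,\mathcal F,P)$ be a complete probability space with a filtration $\G=\{\mathcal G_t\}_{t\in[0,T]}$ satisfying the usual conditions. Adaptedness, stopping times and semimartingales always refer to $\G$. We use the general theory of processes as in \cite{Del,Protter}. Our only standing hypothesis is the following.
\begin{itemize}
\item[($\mathbf H$)] $N$ is a real continuous adapted process with $N_0=0$.
\end{itemize}
For $t>T$ we put $\mathcal G_t=\mathcal G_T$ and $N_t=N_T$. Stopping times take values in $[0,\infty]$, and $Y^S$ denotes the process $Y$ stopped at $S$. We write
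\[
\|Y\|=\sup_{t\le T}|Y_t|,\qquad \|Y\|_0=\E\big(1\wedge\|Y\|\big),\qquad w_h(Y)=\sup_{s,t\le T,\ |t-s|\le h}|Y_t-Y_s|,
\]
and $\Var(Y)$ for the total variation on $[0,T]$. The functional $\|\cdot\|_0$ is subadditive and defines uniform convergence in probability (ucp). For a random variable $\theta$ and $k\ge1$,
\begin{equation}\label{eq:mult}
\|\theta Y\|_0\le P(|\theta|>k)+k\|Y\|_0 .
\end{equation}
If $C$ is continuous with finite variation and $Y$ is continuous with $Y_0=0$, we denote the Riemann--Stieltjes integral of $C$ with respect to $Y$ by
\[
C\bullet Y=CY-\int_0^\cdot Y\,dC,\qquad\text{so that}\qquad \|C\bullet Y\|\le\big(\|C\|+\Var(C)\big)\|Y\| .
\]

\begin{defi}[Forward integral]
For $\eps>0$ and a measurable process $H$ with integrable paths, let
\[
\xi^\eps_s=\frac{N_{s+\eps}-N_s}{\eps},\qquad I^\eps_t(H)=\int_0^tH_s\,\xi^\eps_s\,ds .
\]
We call $H$ forward integrable if $I^\eps(H)$ converges ucp as $\eps\downarrow0$. The limit is written $\int_0^\cdot H\,d^-N$.
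\end{defi}

This is the version for processes \cite{RV95} of the definition at a fixed time used in \cite{RV93,LPR}. Since $\xi^\eps=0$ after $T$, all these integrals are constant after $T$.

\begin{rmk}\label{rm:forward}
We shall use the following properties.
\begin{itemize}
\item[i)] The process $\xi^\eps$ is the derivative of $\bar N^\eps_t=\eps^{-1}\int_t^{t+\eps}N_s\,ds$, which tends to $N$ uniformly. Hence, if $H$ is continuous with finite variation, $I^\eps(H)$ tends uniformly to $I(H):=H\bullet N$.
\item[ii)] For a stopping time $\tau$ and a continuous process $C$ of finite variation,
\[
I^\eps(H\one_{[0,\tau]})=I^\eps(H)^\tau,\qquad I^\eps(CH)=C\bullet I^\eps(H).
\]
\item[iii)] Let $\Pi_\eps H_t=\eps^{-1}\int_{(t-\eps)^+}^tH_s\,ds$. The operators $\Pi_\eps$ are convolutions, so they commute. They map bounded progressive processes to adapted Lipschitz processes. By Fubini's theorem, $I_t(\Pi_\eps H)=\eps^{-1}\int_0^tH_s(N_{(s+\eps)\wedge t}-N_s)\,ds$, and therefore
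\begin{equation}\label{eq:average}
\|I^\eps(H)-I(\Pi_\eps H)\|\le\|H\|\,w_\eps(N).
\end{equation}
\item[iv)] Suppose that continuous processes $H^k$ of finite variation converge uniformly to $H$, and that
\[
\sum_k\ \sup_{\eps>0}\|I^\eps(H^{k+1}-H^k)\|_0<\infty .
\]
Then $H$ is forward integrable and $\int_0^\cdot H\,d^-N$ is the ucp limit of $I(H^k)$. Indeed, $\|I^\eps(H)-I^\eps(H^k)\|_0\to0$ uniformly in $\eps$, so the limits in $k$ and $\eps$ may be exchanged.
\end{itemize}
\end{rmk}

\begin{defi}
A \emph{portfolio} is a bounded predictable process $u$. A \emph{solution} for $u$ with initial capital $x\in\mathbb R$ is a continuous adapted process $X$ such that $uX$ is forward integrable and \eqref{eq:wealth} holds. It is \emph{positive} if almost surely $X_t>0$ for all $t$.
\end{defi}

Consider a market with constant interest rate $r$, stock return rate $\tilde r$ and volatility $\sigma>0$. By Remark \ref{rm:forward}.ii), the discounted wealth solves \eqref{eq:wealth} with $N_t=\sigma B_t+(\tilde r-r)t$. The objects that we define next are the same for this $N$ as for $B$.

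Given stopping times $S\le R$, we call $[S,R]$ \emph{regular} if $N^R-N^S$ is a semimartingale. Subintervals of a regular interval are regular, and so is the union of two adjacent regular intervals. The identity $N^{R\vee R'}=N^R+N^{R'}-N^{R\wedge R'}$ shows that, for fixed $S$, the admissible right endpoints are stable under maxima. Consequently
\[
D_S=\operatorname*{ess\,sup}\{R:\ [S,R]\text{ is regular}\}
\]
is a stopping time, and there are regular intervals $[S,R_n]$ with $R_n\uparrow D_S$.

\begin{defi}
The \emph{singular set} of $N$ in $\G$ is
\[
K=[0,\infty)\setminus\Big([0,D_0)\cup\bigcup_{q\in\mathbb Q,\ q>0}(q,D_q)\Big).
\]
A stopping time $S$ is \emph{singular} if $P(D_S=S<\infty)>0$. A continuous process is \emph{carried by $K$} if, almost surely, it is constant on every interval contained in $[0,T]\setminus K$.
\end{defi}

Since $D_S=\infty$ on $\{S\ge T\}$, the set $K$ is a compact subset of $[0,T]$. It is optional by construction. A stopping time $S$ is not singular exactly when there is a regular interval $[S,R]$ with $R>S$ on $\{S<\infty\}$. To find such an $R$, take the first $R_n$ that exceeds $S$; its index is $\mathcal G_S$-measurable.

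\begin{lemma}\label{le:K}
For every stopping time $S$, almost surely $(S,D_S)\cap K=\emptyset$ and $D_S\in K\cup\{\infty\}$. In particular, $N$ is a semimartingale if and only if $K=\emptyset$ almost surely.
\end{lemma}

\begin{proof}
Let $[S,R]$ be regular and let $S'$ be a stopping time. Put $R'=R$ on $\{S\le S'<R\}$ and $R'=S'$ elsewhere. Then $R'$ is a stopping time. Moreover $[S',R']$ is regular, since $N^{R'}-N^{S'}$ is the integral of $\one_{(S',R']}$ with respect to $N^R-N^S$. It follows that
\begin{equation}\label{eq:restart}
D_{S'}\ge D_S\quad\text{on }\{S\le S'\}.
\end{equation}
Taking $S'$ rational gives the first assertion.

Next let $[S,R_n]$ be regular with $R_n\uparrow D_S$. Joining adjacent intervals gives $D_S\ge D_{R_n}$. By \eqref{eq:restart}, $D_S\ge D_q$ on $\{q\le R_n\}$. Thus $D_S\ge D_0$, and $D_S\ge D_q$ on $\{q<D_S\}$, which proves the second assertion. If $K=\emptyset$, then $D_0=\infty$, so $N$ is a semimartingale by localization. The converse is clear.
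\end{proof}

On a regular interval the forward equation reduces to an It\^o equation. The integrand may change, because the forward integral only sees $u$ up to Lebesgue null sets. We write $\mathcal E$ for the stochastic exponential.

\begin{lemma}\label{le:regular}
Let $u$ be a portfolio, let $[S,R]$ be regular and put $Y=N^R-N^S$. There is a portfolio $\bar u$ such that every solution $X$ for $u$ satisfies
\[
X_t=X_S\,\mathcal E_t\Big(\int_0^\cdot\bar u\,dY\Big),\qquad S\le t\le R\wedge T .
\]
If $u$ is continuous, one can take $\bar u=u$.
\end{lemma}

\begin{proof}
Let $Y=M+A$ be the canonical decomposition. Choose a finite measure $\nu$ on the predictable $\sigma$-field equivalent to $P(d\omega)(d\langle M\rangle+|dA|)$. The sequence $\Pi_{1/n}u$ is bounded. Hence there are convex combinations $u^n$ of $\{\Pi_{1/j}u:j\ge n\}$ that converge $\nu$-almost everywhere to a portfolio $\bar u$. If $u$ is continuous, the sequence itself converges to $u$ for $t>0$.

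Let $X$ be a solution. By \eqref{eq:average} and the bound $\|\Pi_\eps(uX)-X\Pi_\eps u\|\le\|u\|w_\eps(X)$,
\begin{equation}\label{eq:regconv}
\int_0^\cdot X\,\Pi_\eps u\,dY\longrightarrow X^R-X^S\qquad\text{ucp}.
\end{equation}
Stop so that $X$, $\langle M\rangle$ and the variation of $A$ are bounded. The suprema of these integrals are then bounded in $L^2$. So the convergence holds in $L^1$, and it passes to convex combinations. Dominated convergence gives $X^R-X^S=\int_0^\cdot X\bar u\,dY$, and the formula follows.
\end{proof}

\section{Small positions with prescribed gains}\label{sec:gains}

In the next two lemmas we assume that $|N|\le c$ for a constant $c$. Let $\alpha^\kappa$ be the optional projection of $\xi^\kappa$, so that $\alpha^\kappa_s=\E(\xi^\kappa_s\mid\mathcal G_s)$. It is an approximate information drift, and it exists for every filtration.

\begin{lemma}\label{le:noise}
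Suppose that $|N|\le c$. Let $S\le\tau$ be stopping times with $\int_S^\tau|\alpha^\kappa_s|\,ds\le\lambda$, and let $H$ be progressive with $|H|\le\one_{(S,\tau]}$. Then
\[
\E\,\Big\|\int_0^\cdot H_s(\xi^\kappa_s-\alpha^\kappa_s)\,ds\Big\|^2\le4(c^2+2c\lambda).
\]
\end{lemma}

\begin{proof}
We have $\kappa(\xi^\kappa_s)^2=\kappa^{-1}(N_{s+\kappa}^2-N_s^2)-2N_s\xi^\kappa_s$. The integral of the first term over any interval is at most $c^2$. Therefore
\[
\kappa\,\E\int_S^\tau(\xi^\kappa_s)^2ds\le c^2-2\,\E\int_S^\tau N_s\alpha^\kappa_s\,ds\le c^2+2c\lambda .
\]
For $r\in[0,\kappa)$, the variables $\kappa H_{r+k\kappa}(\xi^\kappa_{r+k\kappa}-\alpha^\kappa_{r+k\kappa})$, $k\ge0$, are martingale differences. Let $Y^{(r)}_t$ be their sum over the $k$ with $r+k\kappa\le t$. The integral in the statement equals $\kappa^{-1}\int_0^\kappa Y^{(r)}dr$. By the inequalities of Jensen and Doob, the second moment of its supremum is at most
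\[
\frac1\kappa\int_0^\kappa\E\|Y^{(r)}\|^2dr\le4\kappa\,\E\int_0^TH_s^2(\xi^\kappa_s)^2ds\le4(c^2+2c\lambda).\qedhere
\]
\end{proof}

We now use the Bichteler--Dellacherie theorem \cite{Protter,BSV}: a continuous adapted process on $[0,T]$ is a semimartingale if and only if its integrals of simple predictable processes bounded by $1$ form a set that is bounded in probability.

\begin{lemma}\label{le:blowup}
Suppose that $|N|\le c$. For every stopping time $S$ and every $h>0$,
\[
\int_{S+\kappa}^{S+h}|\alpha^\kappa_s|\,ds\longrightarrow\infty\quad\text{in probability on }\{D_S<S+h\},\quad\text{as }\kappa\downarrow0 .
\]
\end{lemma}

\begin{proof}
Otherwise there are $\lambda<\infty$ and $\kappa_j\downarrow0$ such that the events
\[
\Omega_j=\Big\{D_S<S+h,\ \int_{S+\kappa_j}^{S+h}|\alpha^{\kappa_j}_s|\,ds<\lambda\Big\}
\]
have probabilities bounded away from zero. Along a subsequence, $\one_{\Omega_j}$ converges weakly in $L^2(\mathcal G_T)$ to some $g$. We have $0\le g\le1$, $\E g>0$, and $D_S<S+h$ on $\{g>0\}$.

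Let $H$ be simple predictable with $|H|\le1$, and let $Y$ be its elementary integral with respect to $N^{S+h}-N^S$. By Remark \ref{rm:forward}.i), the processes $Y_j=I^{\kappa_j}(H\one_{(S+\kappa_j,S+h]})$ converge to $Y$ uniformly and boundedly. On $\Omega_j$, the process $Y_j$ is unchanged if we stop it when $\int_{S+\kappa_j}^\cdot|\alpha^{\kappa_j}_s|\,ds$ reaches $\lambda$. Lemma \ref{le:noise} thus gives
\[
\E\big(g\|Y\|\big)=\lim_j\E\big(\one_{\Omega_j}\|Y_j\|\big)\le\Lambda:=\lambda+2\sqrt{c^2+2c\lambda}.
\]

Let $g_t=\E(g\mid\mathcal G_t)$ be right-continuous. For $\gamma>0$, put $R_\gamma=\inf\{t\ge S:g_t<\gamma\}\wedge(S+h)$. For $\ell>0$, put $\vartheta=\inf\{t:|Y_t|>\ell\}$. If $\|Y^{R_\gamma}\|>\ell$, then $S\le\vartheta<R_\gamma$, and hence $g_\vartheta\ge\gamma$. So
\[
\gamma\,P\big(\|Y^{R_\gamma}\|>\ell\big)\le\E\big(g_\vartheta\one_{\{\vartheta<R_\gamma\}}\big)=\E\big(g\one_{\{\vartheta<R_\gamma\}}\big)\le\Lambda/\ell .
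\]
This bound does not depend on $H$. Hence $[S,R_\gamma]$ is regular, and $R_\gamma\le D_S$. On the other hand, $\inf_tg_t>0$ almost surely on $\{g>0\}$. On that event $R_\gamma=S+h>D_S$ for small $\gamma$, a contradiction.
\end{proof}

From now on $N$ need not be bounded. The next lemma gives a small position that earns about one unit shortly after $S$ on the event $\{D_S<S+h\}$. The essential point is d), which holds for every $\eps$.

\begin{lemma}\label{le:block}
Let $S$ be a stopping time and let $h,\eta>0$. There exist a number $\kappa\in(0,h)$, a progressive process $J$ with $|J|\le\eta\one_{(S+\kappa,S+h]}$, and a continuous adapted nondecreasing process $m$ with values in $[0,1]$, null on $[0,S]$ and constant after $S+h$, such that, with $Z=\Pi_\kappa J$:
\begin{itemize}
\item[a)] $P(D_S<S+h,\ m_T<1)\le\eta$;
\item[b)] $P\big(\|I^\kappa(XJ)-\int_0^\cdot X\,dm\|>\eta\big)\le\eta$ for every progressive $X$ with $|X|\le2$;
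\item[c)] $P(\|I(Z)-m\|>\eta)\le\eta$;
\item[d)] $P(\|I^\eps(Z)\|>2)\le\eta$ for every $\eps>0$.
\end{itemize}
The process $Z$ is adapted, Lipschitz and bounded by $\eta$, and it vanishes outside $(S+\kappa,S+2h)$.
\end{lemma}

\begin{proof}
Assume first that $|N|\le c$. For $\lambda\ge1/\eta$ and $\kappa<h$, set
\[
\tau=\inf\Big\{t\ge S+\kappa:\int_{S+\kappa}^t|\alpha^\kappa_s|\,ds\ge\lambda\Big\}\wedge(S+h),
\]
\[
J=\frac1\lambda\sgn(\alpha^\kappa)\one_{(S+\kappa,\tau]},\qquad m=\int_0^\cdot J_s\alpha^\kappa_s\,ds .
\]
Put $\delta_\lambda=2\lambda^{-1}\sqrt{c^2+2c\lambda}$. By Lemma \ref{le:noise}, the supremum in b) has $L^2$ norm at most $2\delta_\lambda$. By the same lemma and \eqref{eq:average}, the supremum in c) has $L^2$ norm at most $\delta_\lambda+2c/\lambda$.

For d), we apply \eqref{eq:average} twice and use $\Pi_\eps\Pi_\kappa=\Pi_\kappa\Pi_\eps$. This gives
\[
\|I^\eps(\Pi_\kappa J)-I^\kappa(\Pi_\eps J)\|\le4c/\lambda .
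\]
The process $H=\Pi_\eps J$ is bounded by $1/\lambda$ and vanishes up to time $S+\kappa$. Hence $\int_0^\tau|H_s\alpha^\kappa_s|\,ds\le1$. On $[\tau,\infty)$ its derivative is $-J_{t-\eps}/\eps$ for $t<\tau+\eps$ (with $J=0$ at negative times) and zero afterwards. So its variation there is at most $1/\lambda$. Integrating by parts, $|\int_\tau^tH\,d\bar N^\kappa|\le3c/\lambda$ for $t\ge\tau$. Altogether,
\[
\|I^\eps(Z)\|\le1+\frac{7c}\lambda+\Big\|\int_0^{\cdot\wedge\tau}H_s(\xi^\kappa_s-\alpha^\kappa_s)\,ds\Big\|,
\]
and the last term has $L^2$ norm at most $\delta_\lambda$.

These bounds do not depend on $\kappa$ or $\eps$, and $\delta_\lambda\to0$ as $\lambda\to\infty$. We first choose $\lambda$ so that b), c) and d) hold. We then choose $\kappa$ by Lemma \ref{le:blowup} so that a) holds.

In general, take $c>1$ with $P(\|N\|>c-1)\le\eta/2$. Let $\phi:\mathbb R\to(-c,c)$ be a smooth diffeomorphism equal to the identity on $[1-c,c-1]$. By It\^o's formula, $\phi(N)$ and $N$ have the same regular intervals. Their paths coincide outside an event of probability at most $\eta/2$. It suffices to apply the bounded case to $\phi(N)$ with $\eta/2$.
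\end{proof}

We now put many such positions together. Their regularized gains need not have the same signs as their actual gains, so the errors could accumulate. We prevent this by giving each position a much finer scale than the preceding one. A given regularization then reproduces an initial group of the gains, distorts one, and suppresses the rest.

\begin{prop}\label{pr:track}
Let $\Xi$ be a continuous adapted process carried by $K$ with $\Xi_0=0$, and let $\eta>0$. There is an adapted Lipschitz process $Z$ with
\[
Z_0=0,\qquad |Z|\le\eta,\qquad\|I(Z)-\Xi\|_0\le\eta,
\]
such that for every $\eps>0$ there is a deterministic time $t(\eps)\in[0,T]$ satisfying
\[
\|I^\eps(Z)-\Xi_{\cdot\wedge t(\eps)}\|_0\le\eta .
\]
\end{prop}

\begin{proof}
Fix $n\in\mathbb N$ and $\delta>0$. Put $h=T/n$, $t_j=jh$ and $w=w_h(\Xi)$. For $j=0,\dots,n-1$, let $Z^j$ and $m^j$ be given by Lemma \ref{le:block} with $S=t_j$ and a tolerance $\eta_j\le\delta$. We choose these successively, together with numbers $\infty=\eps_0>\eps_1>\dots>\eps_n>0$, so that
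\begin{equation}\label{eq:scales}
\|I^\eps(Z^j)\|_0\le\delta\ \text{ for }\eps\ge\eps_j,\qquad\|I^\eps(Z^j)-I(Z^j)\|_0\le\delta\ \text{ for }\eps<\eps_{j+1}.
\end{equation}
The first condition holds for small $\eta_j$, because $\|I^\eps(Z^j)\|\le2T\|N\|\eta_j/\eps$. Once $Z^j$ is fixed, the second holds for small $\eps_{j+1}$ by Remark \ref{rm:forward}.i).

Define recursively $Y^k=\sum_{j<k}\theta_jm^j$, where $\theta_j$ is $\Xi_{t_j}-Y^j_{t_j}$ truncated to $[-1,1]$. Since $\theta_j$ is $\mathcal G_{t_j}$-measurable, the process
\[
Z=\sum_{j<n}\theta_jZ^j
\]
is adapted. It is Lipschitz and bounded by $n\delta$.

Let $\Omega'$ be the event that, for every $j$, either $m^j_T=1$ or $\Xi$ is constant on $[t_j,t_{j+1}]$. If $\Xi$ is not constant there, then $K$ meets $(t_j,t_{j+1})$, and $D_{t_j}<t_{j+1}$ by Lemma \ref{le:K}. Hence $P(\Omega')\ge1-n\delta$.

On $\Omega'\cap\{w\le1\}$ no truncation occurs and $|\theta_j|\le w$ for all $j$. This follows by induction from $\theta_0=0$ and
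\[
\Xi_{t_{j+1}}-Y^{j+1}_{t_{j+1}}=(\Xi_{t_{j+1}}-\Xi_{t_j})+\theta_j(1-m^j_T),
\]
since one of the two terms on the right vanishes. For $t\in[t_j,t_{j+1}]$ and $j<k$ we then have $Y^k_t=\Xi_{t_j}-\theta_j(1-m^j_t)$. Also $Y^k$ is constant after $t_k$. Thus, on the same event,
\[
\|Y^k-\Xi_{\cdot\wedge t_k}\|\le2w,\qquad k=0,\dots,n .
\]

Let $\eps_{k+1}\le\eps<\eps_k$ with $k<n$, and consider the terms of $I^\eps(Z)=\sum_j\theta_jI^\eps(Z^j)$. By \eqref{eq:scales} and Lemma \ref{le:block}.c), each term with $j<k$ is within $3\delta$ of $\theta_jm^j$ for $\|\cdot\|_0$. Each term with $j>k$ is within $\delta$ of zero. By Lemma \ref{le:block}.d), the term $j=k$ is bounded by $2|\theta_k|$ outside an event of probability at most $\delta$. Therefore
\[
\|I^\eps(Z)-\Xi_{\cdot\wedge t_k}\|_0\le\E(1\wedge4w)+4n\delta .
\]
The same bound holds with $k=n$ for $\eps<\eps_n$, and for $I(Z)$. Choose $n$ large and then $\delta$ small.
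\end{proof}

\section{The uniqueness theorems}\label{sec:unique}

We begin with positive solutions. If $X$ and $CX$ solve \eqref{eq:wealth} for the same portfolio with $x=1$, then $H=uX$ satisfies
\begin{equation}\label{eq:two}
\int_0^\cdot H\,d^-N=X-1,\qquad\int_0^\cdot CH\,d^-N=CX-1 .
\end{equation}
We shall solve this system by successive corrections. A \emph{pair} $(H,C)$ will mean two continuous adapted processes of finite variation, with $C_0=1$ and $C$ carried by $K$. Given a pair, put $X=1+I(H)$. By Remark \ref{rm:forward}, $I(CH)=C\bullet I(H)$. So the defect in the second equation of \eqref{eq:two} is
\[
Q(H,C):=CX-1-I(CH)=\int_0^\cdot X\,dC .
\]
It is continuous, adapted, of finite variation and carried by $K$.

\begin{lemma}\label{le:step}
For every pair $(H,C)$ and every $\eta>0$ there is a pair $(H',C')$ such that
\[
|H'-H|\le\eta,\qquad|C'-C|\le\eta,\qquad\|Q(H',C')\|_0\le\eta,
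\]
\[
\sup_{\eps>0}\|I^\eps(H'-H)\|_0\le\eta,\qquad\sup_{\eps>0}\|I^\eps(C'H'-CH)\|_0\le\|Q(H,C)\|_0+\eta .
\]
\end{lemma}

\begin{proof}
Write $Q=Q(H,C)$. Choose $a\in(0,\eta/4)$ so that $\rho=a(\|C\|+\Var(C))$ satisfies $\E(1\wedge\rho)<\eta/4$. The processes
\[
\Xi^n=a\sin(nQ),\qquad C^n=C+\frac2{an}\big(\cos(nQ)-1\big)
\]
are carried by $K$, and
\begin{equation}\label{eq:area}
\int_0^\cdot\Xi^n\,d(C^n-C)=-2\int_0^\cdot\sin^2(nQ)\,dQ=-Q+\frac{\sin(2nQ)}{2n}.
\end{equation}
We have $|C^n-C|\le4/(an)$ and $\Var(C^n-C)\le2\Var(Q)/a$. Approximating a continuous function $y$ by smooth ones, we see that $\|\int_0^\cdot y\,d(C^n-C)\|\to0$ for each $\omega$, uniformly for $y$ in a compact subset of $C([0,T])$. The family $\{I^\eps(H):\eps>0\}$ is relatively compact, since it is continuous in $\eps$ and has limits at $0$ and at $\infty$. Together with \eqref{eq:area}, this gives almost surely
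\[
\lim_n\ \sup_{\eps>0}\|I^\eps((C^n-C)H)\|=0,
\]
\[
\limsup_n\Big\|\int_0^\cdot(X+\Xi^n)\,dC^n\Big\|\le\rho,\qquad\limsup_n\|C^n\bullet\Xi^n-Q\|\le\rho .
\]
We can therefore fix $n$ so that $C'=C^n$ and $\Xi=\Xi^n$ satisfy $|C'-C|\le\eta$ and
\begin{equation}\label{eq:three}
\sup_{\eps>0}\|I^\eps((C'-C)H)\|_0\le\frac\eta4,\qquad\Big\|\int_0^\cdot(X+\Xi)\,dC'\Big\|_0\le\frac\eta4,\qquad\|C'\bullet\Xi-Q\|_0\le\frac\eta4 .
\end{equation}

Apply Proposition \ref{pr:track} to $\Xi$ with a tolerance $\delta\le\eta/4$, and set $H'=H+Z$. Then $|H'-H|\le\eta$ and $\|I^\eps(H'-H)\|_0\le a+\delta\le\eta$. Moreover,
\begin{align*}
Q(H',C')&=\int_0^\cdot(X+\Xi)\,dC'+\int_0^\cdot\big(I(Z)-\Xi\big)\,dC',\\
I^\eps(C'H'-CH)&=I^\eps((C'-C)H)+(C'\bullet\Xi)_{\cdot\wedge t(\eps)}+C'\bullet\big(I^\eps(Z)-\Xi_{\cdot\wedge t(\eps)}\big).
\end{align*}
The process $C'$ does not depend on $\delta$. By \eqref{eq:mult}, the last term in each line tends to zero for $\|\cdot\|_0$ as $\delta\to0$, uniformly in $\eps$. The remaining terms are bounded by \eqref{eq:three}.
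\end{proof}

\begin{theorem}\label{th:positive}
Under {\rm($\mathbf H$)}, the following are equivalent.
\begin{itemize}
\item[a)] For every portfolio, equation \eqref{eq:wealth} with $x=1$ has at most one positive solution.
\item[b)] The singular set $K$ is almost surely countable (possibly finite or empty).
\end{itemize}
Moreover, let $\Gamma$ be a continuous adapted nondecreasing process carried by $K$ with $\Gamma_0=0$, and let $\eta>0$. Then there is a portfolio $u$ with $|u|\le\eta$ that has positive solutions $X$ and $X'$, both starting from $1$, with
\[
\|X-1\|_0\le\eta\qquad\text{and}\qquad\|X'-(1+\Gamma)\|_0\le\eta .
\]
\end{theorem}

\begin{proof}
Assume b), and let $X$ and $X'$ be positive solutions for the same portfolio. By Lemma \ref{le:regular}, the ratio $X'/X$ is constant on each interval $[q,D_q)\cap[0,T]$, $q\ge0$ rational. These intervals cover $[0,T]\setminus K$. The ratio is thus a continuous function on $[0,T]$ with countable range, so it is constant. This proves a).

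We next prove the last assertion. Let $\delta\in(0,1/2)$ and start from the pair $(H^0,C^0)=(0,1+\Gamma)$. For $k\ge1$, obtain $(H^k,C^k)$ from $(H^{k-1},C^{k-1})$ by Lemma \ref{le:step} with tolerance $2^{-k}\delta$. The two sequences converge uniformly to continuous adapted processes $H$ and $C$ with
\[
|H|\le\delta,\qquad|C-1-\Gamma|\le\delta .
\]
Since $\|Q(H^k,C^k)\|_0\le2^{-k}\delta$ for $k\ge1$, Remark \ref{rm:forward}.iv) applies both to $H^k$ and to $C^kH^k$. Hence $H$ and $CH$ are forward integrable. The process $Y=1+\int_0^\cdot H\,d^-N$ satisfies $\|Y-1\|_0\le\delta$, and
\[
\int_0^\cdot CH\,d^-N=\lim_k\Big(C^k\big(1+I(H^k)\big)-1-Q(H^k,C^k)\Big)=CY-1 .
\]
Let $\tau=\inf\{t:Y_t\le1/2\}$ and $u=(H/Y)\one_{[0,\tau]}$. Then $|u|\le2\delta$ and $P(\tau\le T)\le2\delta$. By Remark \ref{rm:forward}.ii), $X=Y^\tau$ and $X'=(CY)^\tau$ are positive solutions for $u$. As $\delta\to0$, they tend ucp to $1$ and $1+\Gamma$, respectively.

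Finally, suppose that b) fails. To disprove a), it is now enough to find a process $\Gamma$ as above that is not identically zero. This is a classical fact of the general theory \cite{Del}, and we recall the argument. A compact set is uncountable exactly when it carries a probability measure without atoms. The set of all $(\omega,\mu)$ such that $\mu$ is such a measure on $K(\omega)$ is jointly measurable. By the measurable section theorem, there is a random measure $\mu$ without atoms, concentrated on $K$, whose mass is $1$ when $K$ is uncountable and $0$ otherwise. Let $\Gamma$ be the dual optional projection of $t\mapsto\mu([0,t])$. It is continuous because $\mu$ charges no stopping time. It is carried by $K$ because $K$ is optional. Also $\E\Gamma_T=P(K\text{ is uncountable})>0$.
\end{proof}

By linearity, $x=1$ may be replaced by any $x>0$. Solutions that are allowed to vanish are more sensitive: a single singular time destroys their uniqueness. To see this we use the following construction, which is needed again in Section \ref{sec:exist}.

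\begin{rmk}\label{rm:chain}
Let $S$ be a singular stopping time, and put $\Omega_0=\{D_S=S<\infty\}\subset\{S<T\}$. For $k\ge1$, apply Lemma \ref{le:block} with $\eta=2^{-k}$ and $h=h_k$ to obtain $\kappa_k$, $J^k$, $m^k$ and $Z^k$. Here $h_1=1$ and $h_{k+1}=\kappa_k/2$. The intervals
\[
\Delta_k=(S+2h_{k+1},S+2h_k]
\]
are disjoint and shrink to $S$. The processes $J^k$ and $Z^k$ vanish outside $\Delta_k$. By the Borel--Cantelli lemma, almost surely on $\Omega_0$,
\begin{equation}\label{eq:BC}
m^k_T=1\quad\text{and}\quad\|I(Z^k)-m^k\|\le2^{-k}\qquad\text{for all large }k .
\end{equation}
\end{rmk}

\begin{theorem}\label{th:unique}
Under {\rm($\mathbf H$)}, equation \eqref{eq:wealth} has at most one solution for every portfolio and every $x\in\mathbb R$ if and only if there is no singular stopping time. If there is one, some portfolio with $|u|\le1$ has a nonzero solution with $x=0$.
\end{theorem}

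\begin{proof}
Let $X$ and $X'$ be distinct solutions with the same data, and put $S=\inf\{t:X_t\ne X'_t\}$. On $\{S<\infty\}$ we have $X_S=X'_S$, so $X=X'$ on $[S,D_S)$ by Lemma \ref{le:regular}. This forces $D_S=S$. Hence $S$ is singular.

Conversely, let $S$ be singular. With the notation of Remark \ref{rm:chain}, put $H=\sum_k2^{-k}Z^k$. By Lemma \ref{le:block}.d), $\|I^\eps(2^{-k}Z^k)\|_0\le3\cdot2^{-k}$ for all $\eps$. So $H$ is forward integrable, and
\[
Y:=\int_0^\cdot H\,d^-N=\sum_k2^{-k}I(Z^k).
\]
Both $H$ and $Y$ vanish on $[0,S]$. On $\Omega_0$, take $k$ large and $t\in\Delta_k$. Then $I_t(Z^j)=0$ for $j<k$, and $m^j_t=1$ for $j>k$. By \eqref{eq:BC},
\[
Y_t\ge\sum_{j>k}2^{-j}-\sum_{j\ge k}4^{-j}=2^{-k}-\tfrac43\,4^{-k}>4^{-k}\ge|H_t| .
\]
Thus, on $\Omega_0$, the stopping time $\tau=\inf\{t:|H_t|>|Y_t|\}$ exceeds $S$, and $Y$ is strictly positive just after $S$. The portfolio $u=(H/Y)\one_{\{Y\ne0\}}\one_{[0,\tau]}$ is bounded by $1$, and $uY^\tau=H\one_{[0,\tau]}$. So $Y^\tau$ is a nonzero solution with $x=0$. The zero process is another solution.
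\end{proof}

The same criterion applies to the controlled equation of \cite{LPR} when it is read in the forward sense.

\begin{cor}\label{cor:lip}
Assume {\rm($\mathbf H$)} and consider the equations
\[
X_t=x+\int_0^tb(s,X_s,u_s)\,ds+\int_0^t\sigma(s,X_s,u_s)\,d^-N_s .
\]
Here $u$ is predictable with values in a closed set $U\subset\mathbb R$, and $b,\sigma:[0,T]\times\mathbb R\times U\to\mathbb R$ are Borel and uniformly Lipschitz in the second variable. All these equations have at most one continuous adapted solution if and only if there is no singular stopping time.
\end{cor}

\begin{proof}
The family contains \eqref{eq:wealth} with $|u|\le1$, so the condition is necessary. Conversely, the difference $Y$ of two solutions satisfies
\[
Y=\int_0^\cdot\beta_sY_s\,ds+\int_0^\cdot v_sY_s\,d^-N_s,
\]
where the difference quotients $\beta$ and $v$ are bounded and predictable. By Remark \ref{rm:forward}.ii), the process $Y\exp(-\int_0^\cdot\beta_s\,ds)$ solves \eqref{eq:wealth} for the portfolio $v$ with $x=0$. If no stopping time is singular, it vanishes by Theorem \ref{th:unique}.
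\end{proof}

In the two preceding theorems, the portfolio that violates uniqueness is part of the construction. When $K$ is the whole interval, the failure already occurs for an investor who simply holds the stock.

\begin{theorem}\label{th:dense}
Under {\rm($\mathbf H$)}, the solutions of $X=1+\int_0^\cdot X\,d^-N$ are ucp dense in the set of continuous adapted processes starting from $1$ if and only if $K=[0,T]$ almost surely.
\end{theorem}

\begin{proof}
Suppose that $P(K\ne[0,T])>0$. Then there is a regular interval $[q,R]$ with $q<T$ deterministic and $P(R>q)>0$. Every solution satisfies $X_t=X_q\,\mathcal E_t(N^R-N^q)$ for $q\le t\le R\wedge T$. This relation is preserved by ucp limits, and it cannot hold for both of the processes $1$ and $1+t$.

Suppose now that $K=[0,T]$, so that every continuous process is carried by $K$. A continuous adapted process $Y$ with $Y_0=1$ is the uniform limit of $1+\Pi_\eps(Y-1)$. It therefore suffices to approximate a continuous adapted process $H^0$ of finite variation with $H^0_0=1$.

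Fix $\eta>0$. Given $H^k$, apply Proposition \ref{pr:track} to $\Xi^k=H^k-1-I(H^k)$ with tolerance $\eta_k=2^{-k-1}\eta$. Call the resulting process $Z^k$, and put $H^{k+1}=H^k+Z^k$. Then $\Xi^{k+1}=\Xi^k-I(Z^k)+Z^k$, so that
\[
\|\Xi^{k+1}\|_0\le2\eta_k,\qquad\sup_{\eps>0}\|I^\eps(Z^k)\|_0\le\|\Xi^k\|_0+\eta_k .
\]
The uniform limit $X$ of $H^k$ satisfies $|X-H^0|\le\eta$. By Remark \ref{rm:forward}.iv), it is forward integrable, and $\int_0^\cdot X\,d^-N=\lim_k(H^k-1-\Xi^k)=X-1$.
\end{proof}

\begin{rmk}
Theorems \ref{th:positive} and \ref{th:unique} concern all portfolios at once, which is what a control problem requires. We do not give a criterion for uniqueness for a single prescribed portfolio.
\end{rmk}

\section{A converse to the existence theorem of Dol\'eans-Dade}\label{sec:exist}

We now show that the solvability of the wealth equation is enough to imply the semimartingale property.

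\begin{theorem}\label{th:exist}
Assume {\rm($\mathbf H$)} and let $x=1$.
\begin{itemize}
\item[a)] Equation \eqref{eq:wealth} has a solution for every continuous portfolio if and only if $N$ is a semimartingale.
\item[b)] It has a solution for every portfolio if and only if $N$ is a semimartingale whose canonical decomposition $N=M+A$ has $A$ and $\langle M\rangle$ absolutely continuous.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $N$ is a semimartingale, and let $X=\mathcal E(\int_0^\cdot u\,dN)$. As $\eps\to0$, $\Pi_\eps(uX)$ tends to $uX$ at almost every time, and at every $t>0$ if $u$ is continuous. By \eqref{eq:average} and dominated convergence for stochastic integrals, $X$ is a solution in the situations described in a) and b). It remains to prove necessity.

\medskip
\emph{Necessity in a).} Suppose that $N$ is not a semimartingale. Then $D=D_0$ is finite with positive probability. Take regular intervals $[0,R_n]$ with $R_n\uparrow D$. The canonical decompositions of the processes $N^{R_n}$ are consistent, and they give $N=M+A$ on $\bigcup_n[0,R_n]$. Put
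\[
V_t=\lim_n\int_0^{t\wedge R_n}|dA|,\qquad S_k=\inf\{t:V_t\ge k\}\wedge D,\qquad\tau_c=\inf\{t:|N_t|\ge c\}.
\]
The process $V$ is adapted and continuous with values in $[0,\infty]$. The limit $A^{S_k}=\lim_nA^{S_k\wedge R_n}$ is continuous and has variation at most $k$. Stopped at $\tau_c$, the process $N^{S_k}-A^{S_k}$ is the bounded limit of the martingales $M^{S_k\wedge R_n\wedge\tau_c}$. Hence $[0,S_k]$ is regular. We distinguish two cases.

\smallskip
\emph{Case 1: $P(V_T=\infty)>0$.} Let $\zeta=dA/dV$, a predictable process with values $\pm1$. Since the continuous adapted processes generate the predictable $\sigma$-field, there are continuous adapted $H^k$ with $|H^k|\le1$ and
\[
\E\int_{S_k}^{S_{k+1}}|H^k-\zeta|\,dV\le2^{-k}.
\]
With $\varphi(v)=(v\wedge(1-v))^+$ and $\varphi(\infty)=0$, define
\[
u=\sum_{k\ge1}\frac1k\,\varphi(V-k)\,H^k .
\]
We have $|u|\le1/k$ on $\{V\ge k\}$, so $u$ is a continuous portfolio. On $\{V_T=\infty\}$ all the $S_n$ are at most $T$, and
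\[
\int_0^{S_n}u\,dA\ \ge\ \frac14\sum_{k<n}\frac1k-\sum_{k\ge1}\int_{S_k}^{S_{k+1}}|H^k-\zeta|\,dV\ \longrightarrow\ \infty .
\]
It\^o's formula for $N^2$ gives $\E(\langle M\rangle_{S_{k+1}\wedge\tau_c}-\langle M\rangle_{S_k\wedge\tau_c})\le c^2+2c$. Hence, for all $n$,
\[
\E\int_0^{S_n\wedge\tau_c}u^2\,d\langle M\rangle\le(c^2+2c)\sum_{k\ge1}k^{-2}.
\]
As $c$ is arbitrary, the sequences $\int_0^{S_n}u^2\,d\langle M\rangle$ and $\int_0^{S_n}u\,dM$ are almost surely bounded. By Lemma \ref{le:regular}, a solution would satisfy $X_{S_n}\to\infty$ on $\{V_T=\infty\}$. This contradicts its continuity on $[0,T]$.

\smallskip
\emph{Case 2: $V_T<\infty$ almost surely.} By localization, $[0,D]$ is regular. The maximality of $D$ then shows that $S=D$ is singular, with $\Omega_0=\{D<\infty\}$. We use the notation of Remark \ref{rm:chain}. Choose $\kappa_k'<\kappa_k$ so small that $u^k=\Pi_{\kappa'_k}J^k$ satisfies
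\[
P\Big(\int_0^T|u^k_s-J^k_s|\,|\xi^{\kappa_k}_s|\,ds>2^{-k}\Big)\le2^{-k}.
\]
Each $u^k$ is continuous, is bounded by $2^{-k}$ and vanishes outside $\Delta_k$. So $u=\sum_ku^k$ is a continuous portfolio.

Suppose that $X$ is a solution for $u$. The increment of $I^{\kappa_k}(uX)$ over $\Delta_k$ is $I^{\kappa_k}_T(u^kX)$. It tends to zero in probability, because $I^{\kappa_k}(uX)$ converges ucp to a continuous process and the length of $\Delta_k$ tends to zero.

On the other hand, $X=1$ on $[0,S]$, so $\sup_{\Delta_k}|X-1|\to0$ on $\Omega_0$. Apply Lemma \ref{le:block}.b) to $X$ truncated to $[-2,2]$. Together with the choice of $\kappa'_k$, it shows that $I^{\kappa_k}_T(u^kX)-\int_0^TX\,dm^k\to0$ in probability on $\Omega_0$. By \eqref{eq:BC}, the last integral tends to $1$ there. This contradiction proves a).

\medskip
\emph{Necessity in b).} By a), $N=M+A$ is a semimartingale. Let $u$ be a portfolio and $X$ a solution for it. By Lemma \ref{le:regular}, $X$ is positive. For $\eps,\eps'>0$, put
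\[
H=X(\Pi_\eps u-\Pi_{\eps'}u),\qquad Y=\int_0^\cdot H\,dN .
\]
As $\eps,\eps'\to0$, we have $Y\to0$ ucp by \eqref{eq:regconv}. Therefore
\[
\int_0^\cdot H^2\,d\langle M\rangle=Y^2-2\int_0^\cdot YH\,dN\longrightarrow0\qquad\text{ucp}.
\]
It follows that $\int_0^\cdot H\,dM\to0$, and that $\int_0^\cdot H\,dF\to0$ ucp both for $F=A$ and for $F=\langle M\rangle$. The variations of the latter integrals are bounded by a fixed finite random variable. We may thus integrate the continuous process $1/X$ against them, and we conclude that $\int_0^\cdot\Pi_\eps u\,dF$ converges ucp.

Stop $F$ so that its variation is bounded. Then
\[
\E\int_0^T\Pi_{1/n}u\,dF=\E\int_0^Tu_s\,n(F_{s+1/n}-F_s)\,ds
\]
converges for every bounded predictable $u$. The space $L^1(P\otimes ds)$ over the predictable $\sigma$-field is weakly sequentially complete. So the limit is $\E\int_0^Tu_sf_s\,ds$ for an integrable predictable process $f$ that does not depend on $u$. For continuous $u$ the limit is also $\E\int_0^Tu\,dF$. Hence the predictable processes $F$ and $\int_0^\cdot f_s\,ds$ induce the same measure on the predictable $\sigma$-field, and they coincide.
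\end{proof}

\begin{cor}\label{cor:drift}
Let $B$ be a Brownian motion, and let $\G$ be any filtration satisfying the usual conditions to which $B$ is adapted. The equation $X=1+\int_0^\cdot uX\,d^-B$ has a solution for every portfolio if and only if \eqref{eq:drift} holds with a $\G$-Brownian motion $\tilde B$ and a predictable $\alpha$ such that $\int_0^T|\alpha_s|\,ds<\infty$ almost surely. In that case the solution is unique.
\end{cor}

\begin{proof}
If $B=M+A$ is a $\G$-semimartingale, then $\langle M\rangle_t=t$, so $M$ is a $\G$-Brownian motion by L\'evy's theorem. Apply Theorems \ref{th:exist}.b) and \ref{th:unique}.
\end{proof}

\section{Application to insider trading under enlargement of filtrations}\label{sec:examples}

In this section $T=1$, and $N=B$ is a Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. For a random variable $L$, the initially enlarged filtration is $\mathcal G_t=\bigcap_{s>t}(\mathcal F_s\vee\sigma(L))$.

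We shall use the following observation. Suppose that a sequence of simple predictable processes, bounded by $1$ and vanishing outside $(s,t]$, has gains that tend to infinity in probability. Then no regular interval $[s,R]$ has $P(R\ge t)>0$, and so $D_s\le t$ almost surely.

\begin{example}
Let $E\subset[0,1]$ be a closed set containing $0$ and $1$. Suppose that the insider knows in advance the prices at the dates in $E$, so that $L$ generates $\sigma(B_t:t\in E)$. For an interval $O$, let
\[
v(O)=\sup\Big\{\sum_i\sqrt{t_{i+1}-t_i}\ :\ t_0<\dots<t_n\text{ in }E\cap O\Big\}.
\]
We claim that, almost surely,
\begin{equation}\label{eq:KE}
K=\{t\in[0,1]:\ v(O)=\infty\text{ for every open interval }O\ni t\}.
\end{equation}

Suppose first that $v([s,t])=\infty$. The signs of the increments of $B$ between points of $E$ are $\mathcal G_0$-measurable. Betting on them produces the gain $\sum_i|B_{t_{i+1}}-B_{t_i}|$. Its variance is at most $1$, and its mean can be made arbitrarily large. Hence $D_s\le t$.

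Suppose next that $v([s,t])<\infty$. Then $E\cap[s,t]$ has Lebesgue measure zero, because a closed set of measure $\ell>0$ contains $n$ points at mutual distances at least $\ell/n$. Also $\sum\sqrt{b-a}<\infty$, where the sum runs over the components $(a,b)$ of $[0,1]\setminus E$ that meet $[s,t]$. Given $L$, the pieces of $B$ on these components are independent Brownian bridges. On $(a,b)$ the drift is $\alpha_r=(B_b-B_r)/(b-r)$, and $\E\int_a^b|\alpha_r|\,dr\le2\sqrt{b-a}$. Restrict the pieces to $[s,t]$ and add them. Their sum converges in $L^2$ to $B^t-B^s$. The martingale parts are orthogonal, with total bracket $t-s$, and the drifts converge in variation. So $[s,t]$ is regular, with an absolutely continuous drift. Applying both conclusions to rational $s$ and $t$ gives \eqref{eq:KE}.

The following choices of $E$ show that the criteria of this paper are different from one another.
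\begin{itemize}
\item[i)] Let $E=\{1\}\cup\{1-1/k:k\ge1\}$. Then $K=\{1\}$. By Lemma \ref{le:K}, $D_S\ge1$ for every $S$, and $D_S=\infty$ on $\{S\ge1\}$. So no stopping time is singular. Every equation in Corollary \ref{cor:lip} has at most one solution, but some continuous portfolio has no wealth process starting from $1$.
\item[ii)] Let $E=\{0\}\cup\{1/k:k\ge1\}$. Then $K=\{0\}$ and $D_0=0$. Positive solutions are unique, but some bounded portfolio has a nonzero solution that starts from zero capital.
\item[iii)] Let $E$ be the Cantor set obtained by keeping, at each step, the two end intervals of relative length $p\in(0,1/2)$. It is a null set with $2^n$ gaps of length $(1-2p)p^n$, $n\ge0$. So $v([0,1])<\infty$ if and only if $p<1/4$, that is, if and only if $E$ has Hausdorff dimension less than $1/2$. In this case every portfolio has exactly one wealth process starting from $1$, by Corollary \ref{cor:drift}. If $p\ge1/4$, self-similarity gives $K=E$. Then there are arbitrarily small portfolios with two different positive wealth processes starting from $1$.
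\end{itemize}
\end{example}

\begin{example}
Let $W$ be a Brownian motion independent of $B$, let $c\ge0$, and let $L$ generate the $\sigma$-field of the path $Y=B+cW$. The insider thus has a noisy forecast of the whole price path. Divide $[s,t]\subset[0,1]$ into $n$ equal parts and bet on the signs of the increments of $Y$. The gain has variance at most $1$ and mean
\[
\sqrt{\frac{2n(t-s)}{\pi(1+c^2)}} .
\]
Hence $D_s=s$ for all $s<1$, and $K=[0,1]$, however large the noise level $c$ is. The same argument with $c=0$ applies to the filtration $\mathcal G_t=\mathcal F_{(t+\delta)\wedge1}$, for any $\delta>0$. In both cases, Theorem \ref{th:dense} shows that every continuous adapted process starting from $1$ is a ucp limit of solutions of $dX=X\,d^-B$, $X_0=1$. For such an insider, the forward equation alone does not single out the usual wealth $\exp(B_t-t/2)$.
\end{example}

\end{document}
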